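\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Unbiased estimation for a dynamically selected population in general one-parameter exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent observations are drawn from an exponential family whose parameter changes from one observation to the next, and $\theta_{[n]}$ is the parameter of the population that produces the $n$th upper record. Amini and Nematollahi found the minimum variance unbiased estimator of the selected scale in the gamma and proportional hazard models. We determine all functions $g$ for which $g(\theta_{[n]})$ has an unbiased estimator, and we give that estimator explicitly. This is done for continuous families under a smoothness condition, for all gamma families, and for all families supported by the integers or the non-negative integers. For an infinitely divisible family, with no regularity assumption, we prove that the selected mean has an unbiased estimator if and only if the family has no Gaussian component.
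\end{abstract}

\noindent\textbf{Keywords:} Estimable function, Infinite divisibility, Natural exponential family, Record values, Selected population, Uniformly minimum variance unbiased estimator.

\section{Introduction}

When a population is singled out because it gave a large observation, that observation tends to overstate its mean. The effect is familiar in variety trials and in clinical studies that carry forward the best treatment. It also arises when a flood or an insurance claim sets a new record and one asks about the conditions that produced it.

For a fixed number of populations, early work on estimation after selection includes Sarkadi (1967) and Dahiya (1974). Putter and Rubinstein (1968) showed that the selected normal mean has no unbiased estimator, and Vellaisamy (2009) obtained negative results for some other exponential families. Positive results usually rest on the U-V method of Robbins (1988); see also Zhang (2005). Vellaisamy and Sharma (1989) treated the selected gamma mean in this way, and Nematollahi and Jafari Jozani (2016) studied further parametric functions and loss functions.

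Amini and Nematollahi (2015) introduced a dynamic version of the problem. Let $X_1,X_2,\ldots$ be independent, with unknown and unrelated parameters $\theta_1,\theta_2,\ldots$. The record times, the upper records and the dynamically selected parameter are
\[
T_1=1,\quad T_n=\min\{j>T_{n-1}:X_j>X_{T_{n-1}}\},\quad U_n=X_{T_n},\quad \theta_{[n]}=\theta_{T_n}.
\]
Their main result is that, for gamma populations with known shape $p$,
\begin{equation}\label{AN}
\frac{U_n}{p}\Big\{1-\Big(\frac{U_{n-1}}{U_n}\Big)^p\Big\}
\end{equation}
is the uniformly minimum variance unbiased (UMVU) estimator of the selected scale. The case $p=1$ gives their result for proportional hazards after a monotone transformation. They left other families, and discrete ones in particular, as an open problem. We know of no later existence result for dynamic selection.

In this paper we replace \eqref{AN} by necessary and sufficient conditions, each with a formula for the estimator. Let $\theta$ be the natural parameter and let $n\ge2$. For a continuous family satisfying a smoothness condition, Theorem \ref{main} shows that $g(\theta_{[n]})$ has an unbiased estimator if and only if
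\[
g(\theta)=c+\int_C\{A(y)+\theta B(y)\}e^{\theta y}\,dy
\]
for a constant $c$ and suitably integrable $A$ and $B$, where $C$ is the set of shifts that map the support into itself. Thus the shape of the density plays no role. Theorem \ref{gamma} settles every gamma family, including those which fail the smoothness condition, and Theorem \ref{lattice} settles the integer-valued case. Theorem \ref{mean} treats the selected mean in all infinitely divisible families. It contains \eqref{AN} as a special case and shows that a Gaussian component is the only obstruction.

Two of our tools have earlier sources. The use of Laplace transforms to find unbiased estimators without selection goes back at least to Washio et al.\ (1956) and Tate (1959). Convolution formulas of this kind appear in Chen (2015), for the variance of an infinitely divisible family, and in Bhagwat and Marchand (2025), who also allow a fixed truncation. The term containing $A$ in our estimator is such a formula; the term containing $B$ and the converse are what make the condition exact. Secondly, Lemma \ref{cov} adapts a known covariance identity for infinitely divisible laws to indicator functions; see Houdr\'e et al.\ (1998), Averkamp and Houdr\'e (2006) and Arras and Houdr\'e (2017).

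Section 2 reduces the problem to an equation for a single observation. Section 3 characterizes the estimable functions, and Section 4 deals with the selected mean. Examples are worked out in Section 5.

\section{The U-V equation}

Let $\mu$ be a non-degenerate measure on $\R$, and let $\Theta$ be a non-empty open interval on which $L(\theta)=\int e^{\theta x}\mu(dx)$ is finite. Put
\[
P_\theta(dx)=\frac{e^{\theta x}}{L(\theta)}\,\mu(dx),\quad \bar F_\theta(a)=P_\theta((a,\infty)),\quad H_\theta=-\log\bar F_\theta,\quad m=\frac{L'}{L}.
\]
The $X_j$ are independent with laws $P_{\theta_j}$, and $n\ge2$ is fixed. We write $\E_\theta$ for expectation with respect to one observation $X\sim P_\theta$, and $\E_{\bt}$ for expectation with respect to the whole sequence. Lower records are handled by replacing $X_j$ with $-X_j$.

Let $\mathcal S$ be the set of sequences $\bt$ whose terms lie in some compact interval $[\alpha,\beta]\subset\Theta$. For such a sequence $\bar F_{\theta_j}\ge\bar F_\alpha$, so the record times are almost surely finite unless $\mu$ has an atom at the right end of its support. Whenever $T_n=\infty$ is possible, functions of $\theta_{[n]}$ or $U_n$ are read as zero on that event.

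Let $g:\Theta\to\R$ be bounded on compact sets. We call $g(\theta_{[n]})$ \emph{estimable} if some Borel function $\delta$ of $(X_1,X_2,\ldots)$ satisfies
\[
\E_{\bt}|\delta|<\infty\quad\text{and}\quad\E_{\bt}\,\delta=\E_{\bt}\,g(\theta_{[n]})\qquad\text{for all }\bt\in\mathcal S.
\]
The estimator may use every observation, including those after $T_n$.

For a function $f$ write $\hat f(\theta)=\int e^{\theta x}f(x)\,dx$ and $\|f\|_\theta=\int e^{\theta x}|f(x)|\,dx$, with the same notation for signed measures. Let $\mathcal L$ be the set of functions with $\|f\|_\theta<\infty$ for all $\theta\in\Theta$. For $f\in\mathcal L$, the norm $\|f\|_\theta$ is bounded on compact subsets of $\Theta$. The transform $\hat f$ is holomorphic on the strip $\Theta+i\R$ and determines $f$ almost everywhere. Under convolution, transforms multiply and the norms are submultiplicative.

The first lemma is the completeness property stated in Remark 2 of Amini and Nematollahi (2015).

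\begin{lem}\label{unique}
Two unbiased estimators of $g(\theta_{[n]})$ agree almost surely under every $\bt\in\mathcal S$.
\end{lem}
\begin{proof}
Let $Z$ be their difference and fix $\bt\in\mathcal S$. Let $Z_k(x_1,\ldots,x_k)$ be the integral of $Z$ with respect to $\prod_{j>k}P_{\theta_j}$. Changing $\theta_1,\ldots,\theta_k$ keeps the sequence in $\mathcal S$, so $Z_k$ has mean zero throughout the exponential family indexed by $\Theta^k$. That family is complete, so $Z_k=0$ almost everywhere. By martingale convergence, $Z=\lim_k Z_k=0$ almost surely.
\end{proof}

An unbiased estimator is therefore the UMVU estimator; we use this term without asserting that the variance is finite. The U-V method leads to the equation
\begin{equation}\label{uv}
\E_\theta\,v(a,X)=g(\theta)\bar F_\theta(a)
\end{equation}
and to the estimator
\begin{equation}\label{V}
V=\sum_{T_{n-1}<j\le T_n}v(U_{n-1},X_j).
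\end{equation}

\begin{lem}\label{suff}
Let the Borel function $v$ satisfy \eqref{uv} for all $\theta\in\Theta$ and all $a$ in a set that carries the law of $U_{n-1}$. Fix $\bt$. Suppose that a function $b\ge0$ satisfies $\E_{\bt}\,b(U_{n-1},U_n)<\infty$ and
\[
\E_{\theta_j}|v(a,X)|\le\E_{\theta_j}[b(a,X)\one(X>a)]
\]
for these $a$ and all $j$. Then $V$ is integrable and $\E_{\bt}V=\E_{\bt}\,g(\theta_{[n]})$. If $v\ge0$, this equality holds in $[0,\infty]$ for every $\bt\in\Theta^{\mathbb N}$, and no $b$ is needed.
\end{lem}
\begin{proof}
The event $D_j=\{T_{n-1}<j\le T_n\}$ is determined by $X_1,\ldots,X_{j-1}$. On it $U_{n-1}=\max_{i<j}X_i$, and $\{T_n=j\}=D_j\cap\{X_j>U_{n-1}\}$. Conditioning on $X_1,\ldots,X_{j-1}$ gives
\[
\sum_j\E_{\bt}\big[\one_{D_j}|v(U_{n-1},X_j)|\big]\le\sum_j\E_{\bt}\big[\one(T_n=j)\,b(U_{n-1},X_j)\big]<\infty.
\]
By Fubini's theorem, or by monotone convergence when $v\ge0$,
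\[
\E_{\bt}V=\sum_jg(\theta_j)\E_{\bt}\big[\one_{D_j}\bar F_{\theta_j}(U_{n-1})\big]=\sum_jg(\theta_j)\Pr(T_n=j).\qedhere
\]
\end{proof}

The next lemma shows that every unbiased estimator yields a solution of \eqref{uv}.

\begin{lem}\label{nec}
Suppose that $\mu$ has no atom at the right end of its support and that $g(\theta_{[n]})$ is estimable. Fix $\theta_0\in\Theta$. Let $q(a)=\Pr(X_1<\cdots<X_{n-2}<a)$ for a sample from $P_{\theta_0}$, with $q=1$ if $n=2$. There is a Borel function $v$ such that, for each $\theta\in\Theta$, equation \eqref{uv} holds for $\mu$-almost every $a$ with $q(a)>0$, and
\begin{equation}\label{int}
\int q(a)\,\E_\theta|v(a,X)|\,P_{\theta_0}(da)<\infty.
\end{equation}
\end{lem}
\begin{proof}
Take $\theta_{n-1}=\eta$, $\theta_n=\theta$ and $\theta_j=\theta_0$ for all other $j$. Then $n\le T_n<\infty$ almost surely, and $T_n=n$ exactly when $X_1<\cdots<X_n$. Hence
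\[
\E_{\bt}\,g(\theta_{[n]})=g(\theta_0)+\{g(\theta)-g(\theta_0)\}\int q(a)\bar F_\theta(a)\,P_\eta(da).
\]
Let $\delta$ be unbiased. Define $\delta^*(a,x)$ by setting $X_{n-1}=a$ and $X_n=x$ in $\delta$ and integrating out the other observations. This function does not depend on $(\eta,\theta)$, and it is integrable under every $P_\eta\otimes P_\theta$. For fixed $\theta$, completeness in $\eta$ gives
\[
\E_\theta\,\delta^*(a,X)=g(\theta_0)+\{g(\theta)-g(\theta_0)\}q(a)\bar F_\theta(a)
\]
for $\mu$-almost every $a$. Put
\[
v(a,x)=\frac{\delta^*(a,x)-g(\theta_0)}{q(a)}+g(\theta_0)\one(x>a)
\]
if $q(a)>0$, and $v=0$ otherwise. Then \eqref{uv} holds, and \eqref{int} follows from the integrability of $\delta^*$.
\end{proof}

To apply Lemma \ref{suff} we need to bound the law of a record when the parameters vary.

\begin{lem}\label{record}
Let $\mu$ have no atoms, and let all $\theta_j$ lie in $[\alpha,\beta]\subset\Theta$. For each $k\ge1$ there is a constant $M_k$ such that
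\[
\Pr(U_k\in dx)\le M_k\,H_\alpha(x)^{k-1}(P_\alpha+P_\beta)(dx).
\]
Moreover, for all $\theta,\eta\in\Theta$, every moment of $H_\eta(X)$ is finite under $P_\theta$.
\end{lem}
\begin{proof}
Put $\Lambda(x)=\max\{1,e^{(\beta-\alpha)x}\}$ and $M=\max_{\theta\in[\alpha,\beta]}L(\alpha)/L(\theta)\ge1$. Let $\theta\in[\alpha,\beta]$ and $\bar F_\alpha(a)>0$. On $\{x>a\}$ we have
\[
\frac{P_\theta(dx)}{\bar F_\theta(a)}
=\frac{e^{(\theta-\alpha)x}}{\E_\alpha[e^{(\theta-\alpha)X}\mid X>a]}\,\frac{P_\alpha(dx)}{\bar F_\alpha(a)}
\le M\,\frac{\Lambda(x)}{\Lambda(a)}\,\frac{P_\alpha(dx)}{\bar F_\alpha(a)}.
\]
For $a\ge0$ this holds because the conditional expectation is at least $e^{(\theta-\alpha)a}$. For $a<0$ it holds because the conditional expectation is at least $\E_\alpha e^{(\theta-\alpha)X}=L(\theta)/L(\alpha)$.

Given $U_{k-1}=a$ and $T_k=j$, the law of $U_k$ is the left side with $\theta=\theta_j$. The right side therefore bounds the law of $U_k$ given $U_{k-1}=a$. Also $P_{\theta_1}\le M\Lambda P_\alpha$ and $P_\alpha(da)/\bar F_\alpha(a)=dH_\alpha(a)$. Induction now gives
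\[
\Pr(U_k\in dx)\le M^k\Lambda(x)\frac{H_\alpha(x)^{k-1}}{(k-1)!}P_\alpha(dx),
\]
which proves the first assertion.

Under $P_\eta$, the variable $H_\eta(X)$ is standard exponential. Since $\Theta$ is open, $dP_\theta/dP_\eta\in L^s(P_\eta)$ for some $s>1$. H\"older's inequality gives the second assertion.
\end{proof}

\section{Minimum variance unbiased estimation}

\noindent\textbf{Model A.} Let $\mu(dx)=h(x)\,dx$, where $h$ vanishes outside $I=(\ell,r)$, $-\infty\le\ell<r\le\infty$, and is bounded away from zero on compact subsets of $I$. We call the model \emph{regular} if $h$ is locally absolutely continuous on $(\ell,\infty)$ and
\begin{equation}\label{reg}
\int_I|h'(x)|\,e^{\theta x}H_\eta(x)^{n-1}dx<\infty\qquad\text{for all }\theta,\eta\in\Theta.
\end{equation}
By Lemma \ref{record} and H\"older's inequality, \eqref{reg} holds for all $n$ if $h'/h$ has a finite moment of some order greater than one under each $P_\theta$. Regular members include:
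\begin{enumerate}
\item the normal family with known variance, on $\R$ or truncated to $(0,\infty)$;
\item the inverse Gaussian family, $h(x)=x^{-3/2}e^{-\lambda/(2x)}$, $x>0$, with $\lambda$ known;
\item the hyperbolic secant family, $h(x)=1/\cosh(\pi x/2)$;
\item the logarithm of a gamma variable with unknown shape, $h(x)=\exp(-e^x)$;
\item the gamma family, $h(x)=x^{p-1}$, $x>0$, if and only if $np>1$.
\end{enumerate}
The last item holds because $H_\eta(x)$ is of order $x^p$ near zero.

Put $h_a=h\one_{(a,\infty)}$ and $C=\{y:I+y\subset I\}$. Thus $C$ is $\R$, $[0,\infty)$, $(-\infty,0]$ or $\{0\}$, according to the directions in which $I$ is unbounded. Consider the representation
\begin{equation}\label{rep}
g(\theta)=c+\hat A(\theta)+\theta\hat B(\theta),\qquad c\in\R,\quad A,B\in\mathcal L,\quad A=B=0\text{ outside }C.
\end{equation}
Its necessity does not require regularity.

\begin{lem}\label{key}
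Under Model A, if $g(\theta_{[n]})$ is estimable, then \eqref{rep} holds.
\end{lem}
\begin{proof}
Take $v$ from Lemma \ref{nec} and put $w_a(x)=v(a,x)h(x)$, which vanishes outside $I$. The function $q$ is positive and non-decreasing on $I$. Hence, for each $\theta$,
\begin{equation}\label{w}
\hat w_a(\theta)=g(\theta)\hat h_a(\theta)\ \text{ for almost every }a\in I,\qquad\int_J\|w_a\|_\theta\,da<\infty
\end{equation}
for every compact $J\subset I$.

We first smooth $h$ by averaging translates, in a way that keeps the jump at the threshold. Let $J=[a_0,a_0+2\eps]\subset I$, and let $\varphi$ be a smooth probability density supported in $[a_0,a_0+\eps]$. For $0\le s\le\eps$ put
\[
\psi(x)=\int\varphi(a)h(a+x)\,da,\qquad W_s(x)=\int\varphi(a)w_{a+s}(a+x)\,da.
\]
The function $\psi$ is smooth, and it is positive on $[0,\eps]$. By \eqref{w} and Fubini's theorem, $\sup_s\|W_s\|_\theta<\infty$ and
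\[
\hat W_s(\theta)=g(\theta)\int_s^\infty\psi(x)e^{\theta x}dx\qquad\text{for all }s\in[0,\eps],\ \theta\in\Theta.
\]
For $\chi\in C^1[0,\eps]$ put $u=\chi/\psi$ and
\[
W[\chi]=u(0)W_0-u(\eps)W_\eps+\int_0^\eps u'(s)W_s\,ds\in\mathcal L.
\]
Integration by parts in $s$ shows that $W[\chi]$ has transform $g(\theta)\int_0^\eps\chi(x)e^{\theta x}dx$. Now take $\chi(x)=x/\eps-1$, $A_0=W[\chi']$ and $B_0=W[\chi]$. Since $\int_0^\eps(\chi'+\theta\chi)e^{\theta x}dx=1$, we obtain
\begin{equation}\label{rep0}
g(\theta)=\hat A_0(\theta)+\theta\hat B_0(\theta).
\end{equation}
Both $A_0$ and $B_0$ vanish outside $(\ell-a_0-\eps,\,r-a_0)$.

It remains to reduce the supports to $C$. Formula \eqref{rep0} extends $g$ holomorphically to $\Theta+i\R$. Consider the Schwartz distribution $\rho=A_0-B_0'$. For $\theta\in\Theta$,
\[
e^{\theta x}\rho=e^{\theta x}(A_0+\theta B_0)-(e^{\theta x}B_0)'
\]
is tempered and has Fourier transform $t\mapsto g(\theta+it)$. So $\rho$ is determined by $g$, and does not depend on $J$ or $\varphi$. Letting $J$ shrink towards each finite endpoint of $I$ shows that $\rho$ is supported in $C$.

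Fix one pair $A_0,B_0$, and let $\Omega$ be a component of $\R\setminus C$, that is, an open half-line with endpoint $0$. On $\Omega$ we have $B_0'=A_0$. Hence $e^{\theta x}B_0$ has an absolutely continuous version there, with integrable derivative $e^{\theta x}(A_0+\theta B_0)$. This version is integrable, so it tends to zero at the infinite end of $\Omega$. Therefore $\int_\Omega(A_0+\theta B_0)e^{\theta x}dx$ equals, up to sign, the limit of $B_0$ at $0$ from within $\Omega$, which is free of $\theta$. Thus \eqref{rep} holds with $A=A_0\one_C$ and $B=B_0\one_C$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{main}
Under a regular Model A, $g(\theta_{[n]})$ is estimable if and only if $g$ has the form \eqref{rep}. The UMVU estimator is then \eqref{V}, where for $a,x\in I$
\begin{equation}\label{vA}
v(a,x)=c\,\one(x>a)+\frac{\int_a^\infty\{A(x-t)h(t)-B(x-t)h'(t)\}\,dt-h(a)B(x-a)}{h(x)}.
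\end{equation}
\end{theo}
\begin{proof}
Necessity is Lemma \ref{key}. Assume \eqref{rep}, let $a\in I$ and put $k_a=h'\one_{(a,\infty)}$. Since $H_\eta\ge H_\eta(a)>0$ on $(a,\infty)$, condition \eqref{reg} gives $k_a\in\mathcal L$. So $h(x)e^{\theta x}$ and its derivative are integrable on $(a,\infty)$. It follows that $h(x)e^{\theta x}\to0$ as $x\to\infty$, and that
\begin{equation}\label{parts}
h(a)e^{\theta a}+\hat k_a(\theta)=-\theta\hat h_a(\theta).
\end{equation}
Define
\[
w_a=c\,h_a+A*h_a-B*k_a-h(a)B(\cdot-a).
\]
This function vanishes outside $I$ because $I+C\subset I$, and on $I$ it equals $v(a,\cdot)h$. By \eqref{parts}, $\hat w_a=g\hat h_a$, which is \eqref{uv}. Using \eqref{parts} again to bound $h(a)e^{\theta a}$, we get
\[
\|w_a\|_\theta\le\big(|c|+\|A\|_\theta+|\theta|\,\|B\|_\theta\big)\hat h_a(\theta)+2\|B\|_\theta\|k_a\|_\theta.
\]
For $\bt\in\mathcal S$, the inequality in Lemma \ref{suff} therefore holds with $b(a,x)$ equal to a constant times $1+|h'(x)|/h(x)$. By Lemma \ref{record} and \eqref{reg}, $\E_{\bt}\,b(U_{n-1},U_n)<\infty$. Hence $V$ is unbiased, and it is unique by Lemma \ref{unique}.
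\end{proof}

\begin{corollary}\label{neg}
Under Model A, regular or not, let $g(\theta_{[n]})$ be estimable.
\begin{enumerate}
\item[(i)] If $I$ is bounded, then $g$ is constant.
\item[(ii)] The function $g$ extends holomorphically to $\Theta+i\R$, and $g(\theta+it)=o(|t|)$ as $|t|\to\infty$. In particular, $\theta_{[n]}$ itself is never estimable.
\item[(iii)] If $g=m$, then $L$ has no zero in $\Theta+i\R$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (ii) follow from Lemma \ref{key} and the Riemann--Lebesgue lemma. In (iii), $L'=gL$ holds throughout the strip. A zero of $L$ would then be a zero of $L'$ of at least the same order, which is impossible.
\end{proof}

Often only the record values are kept. The next result says when they are enough.

\begin{corollary}\label{only}
Under a regular Model A, $g(\theta_{[n]})$ has an unbiased estimator depending only on $U_1,U_2,\ldots$ if and only if \eqref{rep} holds with $A=B=0$ on $(-\infty,0)$. The estimator is then $v(U_{n-1},U_n)$.
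\end{corollary}
\begin{proof}
For such $A$ and $B$, \eqref{vA} vanishes when $x<a$, so $V=v(U_{n-1},U_n)$ almost surely.

Conversely, let $\delta(U_1,U_2,\ldots)$ be unbiased, and take all $\theta_j$ equal to $\theta$. By Lemma \ref{unique}, $\delta=V$ almost surely. Given the record values, the inter-record times are independent and geometric, and an observation between the $k$th and $(k+1)$th records has law $P_\theta(\cdot\mid X\le U_k)$. So both $\{T_n=n\}$ and $\{T_{n-1}=n-1,\,T_n=n+1\}$ have positive conditional probability. The first event gives $\delta=v(U_{n-1},U_n)$. The second then gives $v(a,x)=0$ for almost all $x<a$ in $I$. Run the proof of Lemma \ref{key} with this $v$, which satisfies \eqref{w}. Every $W_s$ vanishes almost everywhere on $(-\infty,0)$, and hence so do $A$ and $B$.
\end{proof}

\medskip
\noindent\textbf{Model B.} Let $h(x)=x^{p-1}$, $x>0$, with $p>0$ known, and $\Theta=(-\infty,0)$. This is the gamma family with scale $\sigma=-1/\theta$. After transformation it covers Model 1 of Amini and Nematollahi (2015) and, for $p=1$, their proportional hazard model. When $np\le1$ it is not regular, and a further condition appears.

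\begin{theo}\label{gamma}
Under Model B, $g(\theta_{[n]})$ is estimable if and only if $g(\theta)=-\theta\hat K(\theta)$ for some $K\in\mathcal L$ that vanishes on $(-\infty,0)$ and satisfies
\begin{equation}\label{besov}
\int_0^1s^{np-2}N_\theta(s)\,ds<\infty\quad\text{for all }\theta<0,\qquad N_\theta(s)=\|K-K(\cdot-s)\|_\theta.
\end{equation}
Condition \eqref{besov} is automatic if $np>1$. The UMVU estimator is
\begin{equation}\label{VB}
U_n^{1-p}\Big\{U_{n-1}^{p-1}K(U_n-U_{n-1})+(p-1)\int_{U_{n-1}}^{U_n}K(U_n-t)\,t^{p-2}dt\Big\}.
\end{equation}
\end{theo}
\begin{proof}
Here $C=[0,\infty)$. Representation \eqref{rep} gives $g=-\theta\hat K$ with $K(x)=c+\int_0^xA-B(x)$ for $x>0$. Conversely, $g=-\theta\hat K$ is \eqref{rep} with $c=0$, $A=0$ and $B=-K$. Since $N_\theta\le2\|K\|_\theta$, the case $np>1$ follows from Theorem \ref{main}.

Let $np\le1$, so that $p<1$. By Lemma \ref{key} we may assume $g=-\theta\hat K$. For $a>0$ put
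\begin{align*}
w_a&=a^{p-1}K(\cdot-a)+(p-1)\int_a^\infty K(\cdot-t)\,t^{p-2}dt\\
&=(1-p)\int_0^\infty(a+s)^{p-2}\{K(\cdot-a)-K(\cdot-a-s)\}\,ds.
\end{align*}
Identity \eqref{parts} still holds, so $\hat w_a=g\hat h_a$. Thus $v(a,\cdot)=w_a/h$ solves \eqref{uv}, and \eqref{V} becomes \eqref{VB}.

Assume \eqref{besov}, and let $\theta\in[\alpha,\beta]$. We have $N_\theta\le N_\beta$ and $\hat h_a(\theta)\ge e^{\theta a+\alpha}(1+a)^{p-1}$. Hence
\[
\frac{\|w_a\|_\theta}{\hat h_a(\theta)}\le b(a):=e^{-\alpha}(1+a)^{1-p}\int_0^\infty(a+s)^{p-2}N_\beta(s)\,ds.
\]
The function $b$ is bounded on $[1,\infty)$. On $(0,1)$ it is at most a constant times $1+\int_0^1(a+s)^{p-2}N_\beta(s)\,ds$. By Lemma \ref{record}, the density of $U_{n-1}$ on $(0,1)$ is at most a constant times $a^{(n-1)p-1}$. Moreover,
\[
\int_0^1a^{(n-1)p-1}(a+s)^{p-2}da\le s^{np-2}\int_0^\infty t^{(n-1)p-1}(1+t)^{p-2}dt,
\]
and the last integral is finite because $np<2$. So $\E_{\bt}\,b(U_{n-1})<\infty$, and Lemma \ref{suff} applies.

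Conversely, let $g(\theta_{[n]})$ be estimable, and let $\tilde v$ be the function from Lemma \ref{nec}. For almost every $a$, the function $\tilde v(a,\cdot)h$ lies in $\mathcal L$ and has the same transform as $w_a$ at all rational $\theta<0$. It therefore equals $w_a$ almost everywhere. Since $q(a)$ is of order $a^{(n-2)p}$ near zero, \eqref{int} gives
\begin{equation}\label{small}
\int_0^2a^{(n-1)p-1}\|w_a\|_\theta\,da<\infty.
\end{equation}
Next, $\one_{(s,2s]}=s^{1-p}h_s-(2s)^{1-p}h_{2s}+(1-p)\int_s^{2s}t^{-p}h_t\,dt$. Taking transforms, multiplying by $g$ and inverting, we get
\[
K(\cdot-s)-K(\cdot-2s)=s^{1-p}w_s-(2s)^{1-p}w_{2s}+(1-p)\int_s^{2s}t^{-p}w_t\,dt.
\]
The left side has norm $e^{\theta s}N_\theta(s)$. Take norms, multiply by $s^{np-2}$ and integrate over $0<s<1$. Each of the three terms on the right contributes at most a constant times the integral in \eqref{small}. This proves \eqref{besov}.
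\end{proof}

\begin{corollary}\label{powers}
Under Model B, the power $\sigma_{[n]}^\gamma$ of the selected scale is estimable if and only if $\gamma>-\min(1,np)$. Its UMVU estimator is \eqref{VB} with $K(x)=x^\gamma/\Gamma(\gamma+1)$, $x>0$.
\end{corollary}
\begin{proof}
Corollary \ref{neg}(ii) excludes $\gamma\le-1$. For $\gamma>-1$, the stated $K$ is the unique solution of $-\theta\hat K(\theta)=\sigma^\gamma$. If $\gamma\ge0$, then $K$ is non-decreasing, so $N_\theta(s)=(1-e^{\theta s})\hat K(\theta)=O(s)$ and \eqref{besov} holds. If $-1<\gamma<0$, then $e^\theta\int_0^sK\le N_\theta(s)\le2\int_0^sK$ for $s\le1$. In this case \eqref{besov} holds exactly when $np+\gamma>0$.
\end{proof}

\begin{remark}
The choice $\gamma=1$ gives \eqref{AN}. Theorem \ref{gamma} also shows that the regularity condition is sharp within the gamma family. If $np\le1$ and $K(x)=\one(0<x<1/2)/(x\log^2x)$, then $N_\theta(s)\ge e^\theta/|\log s|$ for $s<1/2$. So $g=-\theta\hat K$ has the form \eqref{rep}, but $g(\theta_{[n]})$ is not estimable.
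\end{remark}

\medskip
\noindent\textbf{Model C.} Let $\mu$ be concentrated on $I=\mathbb Z$ or on $I=\{0,1,2,\ldots\}$, with mass $h(x)>0$ at every $x\in I$. The Poisson and negative binomial families are examples.

\begin{theo}\label{lattice}
Under Model C, $g(\theta_{[n]})$ is estimable if and only if
\[
g(\theta)=\sum_k\rho_ke^{k\theta},
\]
with absolute convergence on $\Theta$, where $k$ runs over $\mathbb Z$ if $I=\mathbb Z$ and over the integers $k\ge-(n-1)$ otherwise. The UMVU estimator is \eqref{V} with
\[
v(a,x)=\frac1{h(x)}\sum_{t>a}\rho_{x-t}\,h(t).
\]
\end{theo}
\begin{proof}
Suppose that $g(\theta_{[n]})$ is estimable. We have $q(a)>0$ for $a\ge n-2$, and these integers are atoms of $\mu$. So Lemma \ref{nec} gives \eqref{uv} at $a=n-2$ and $a=n-1$ for all $\theta$. Subtracting,
\[
g(\theta)\,h(n-1)\,e^{(n-1)\theta}=\sum_{x\in I}\{v(n-2,x)-v(n-1,x)\}\,h(x)\,e^{\theta x},
\]
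with absolute convergence. This is the required expansion.

Conversely, put $w_a(x)=\sum_{t>a}\rho_{x-t}h(t)$. If $I=\{0,1,\ldots\}$, then $U_{n-1}\ge n-2$, and for $a\ge n-2$ the sequence $w_a$ vanishes on the negative integers. In both cases, summing $w_a(x)e^{\theta x}$ over $I$ gives \eqref{uv}, together with
\[
\E_\theta|v(a,X)|\le\bar F_\theta(a)\sum_k|\rho_k|e^{k\theta}.
\]
Lemma \ref{suff} applies with a constant $b$.
\end{proof}

\begin{corollary}\label{zeros}
Under Model C, let $G(z)=\sum_{x\in I}h(x)z^x$. The selected mean $m(\theta_{[n]})$ is estimable if and only if $G$ has no zero in the annulus $\{z:\log|z|\in\Theta\}$ when $I=\mathbb Z$, or in the disc $\{z:|z|<e^{\sup\Theta}\}$ when $I=\{0,1,\ldots\}$.
\end{corollary}
\begin{proof}
We have $m(\theta)=zG'(z)/G(z)$ at $z=e^\theta$. If $G$ has no zero in the stated region, the Laurent or Taylor series of this ratio is the expansion in Theorem \ref{lattice}. Conversely, such an expansion is holomorphic in the annulus or the punctured disc, whereas a zero of $G$ there would be a pole of $zG'/G$. In the second case we also have $G(0)=h(0)>0$.
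\end{proof}

\section{Estimation of the selected mean}

\noindent\textbf{Model D.} Let $P_\theta$ be infinitely divisible for one $\theta$, and hence for all. It may be discrete, absolutely continuous or neither.

We use the following standard facts from Sato (1999). By the L\'evy--Khintchine formula and its extension to the strip (Theorem 25.17), there are a number $\tau^2\ge0$ and a measure $\Pi$ on $\R\setminus\{0\}$, both free of $\theta$, such that $\Pi_\theta(dy)=e^{\theta y}\Pi(dy)$ satisfies $\int y^2\,\Pi_\theta(dy)<\infty$ and
\begin{equation}\label{LK}
\frac{L(\theta+it)}{L(\theta)}=\exp\Big\{itm(\theta)-\frac{\tau^2t^2}2+\int(e^{ity}-1-ity)\,\Pi_\theta(dy)\Big\}.
\end{equation}
The number $\tau^2$ is the variance of the Gaussian component. If $\Pi([-1,1])=\infty$, then $\mu$ has no atoms (Theorem 27.4). If $\int_{|y|\le1}|y|\,\Pi(dy)<\infty$ and $\tau=0$, then
\begin{equation}\label{drift}
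m(\theta)=d+\int y\,\Pi_\theta(dy).
\end{equation}
The drift $d$ is free of $\theta$, since $m'(\theta)=\int y^2\,\Pi_\theta(dy)$. If $\mu$ is concentrated on $[0,\infty)$, this case holds, with $d\ge0$ and $\Pi$ concentrated on $(0,\infty)$ (Theorems 21.5 and 24.11).

\begin{lem}\label{cov}
Under Model D with $\tau=0$, there is a kernel $Q(x,dy)$, free of $\theta$, such that
\begin{equation}\label{Q}
\iint f(x,y)\,Q(x,dy)\,\mu(dx)=\iint f(t+y,y)\,\Pi(dy)\,\mu(dt)
\end{equation}
for all Borel $f\ge0$. The non-negative function
\[
\Delta(a,x)=\int y\,\{\one(x>a)-\one(x-y>a)\}\,Q(x,dy)
\]
satisfies $\E_\theta\,\Delta(a,X)=\Cov_\theta(X,\one(X>a))$ for all $a\in\R$ and $\theta\in\Theta$.
\end{lem}
\begin{proof}
Fix $\theta$ and $\eps>0$. By \eqref{LK} we may write $X=Y_\eps+Z_\eps$, where $Y_\eps=\sum_iy_i$ is the sum of the points of a Poisson process with finite intensity $\one(|y|>\eps)\Pi_\theta(dy)$, and $Z_\eps$ is independent of the process with variance $\int_{|y|\le\eps}y^2\,\Pi_\theta(dy)$. Let $u$ be bounded and Borel, and let $\xi$ be integrable with respect to this intensity. The Mecke equation (Last and Penrose, 2018, Theorem 4.1) gives
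\begin{equation}\label{mecke}
\E_\theta\Big[u(X)\sum_i\xi(y_i)\Big]=\int_{|y|>\eps}\xi(y)\,\E_\theta\,u(X+y)\,\Pi_\theta(dy).
\end{equation}

Take $\xi=1$, let $u$ be the indicator of a $\mu$-null set, and let $\eps\downarrow0$. This shows that the measure defined by the right side of \eqref{Q} has a first marginal that is absolutely continuous with respect to $\mu$. That measure becomes finite after multiplication by the positive weight $y^2e^{\theta x}$. Disintegrating it and removing the weight gives $Q$.

Now take $\xi(y)=y$ and $u(x)=\one(x>a)$ in \eqref{mecke}. Then
\[
\Cov_\theta(Y_\eps,u(X))=\int_{|y|>\eps}y\,\E_\theta[u(X+y)-u(X)]\,\Pi_\theta(dy).
\]
The integrand is non-negative because $u$ is non-decreasing. Also $|\Cov_\theta(Z_\eps,u(X))|^2\le\mathrm{Var}(Z_\eps)\to0$. By monotone convergence,
\[
\Cov_\theta(X,u(X))=\int y\,\E_\theta[u(X+y)-u(X)]\,\Pi_\theta(dy).
\]
By \eqref{Q} with $f(x,y)=y\{u(x)-u(x-y)\}e^{\theta x}/L(\theta)$, the right side equals $\E_\theta\,\Delta(a,X)$.
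\end{proof}

If $\mu$ has a density $h$, or a mass function $h$ on the integers, then $Q(x,dy)=h(x-y)\Pi(dy)/h(x)$. The quantity $\Delta(a,x)$ is the expected total size, given $X=x$, of those jumps whose removal would move $X$ across the level $a$.

\begin{theo}\label{mean}
Under Model D, the selected mean $m(\theta_{[n]})$ is estimable if and only if $\tau=0$. The UMVU estimator is then
\begin{equation}\label{VD}
V=U_n-\sum_{T_{n-1}<j\le T_n}\Delta(U_{n-1},X_j).
\end{equation}
If $\mu$ is concentrated on $[0,\infty)$, then
\begin{equation}\label{Vpos}
V=U_n-\int_{[U_n-U_{n-1},\,\infty)}y\,Q(U_n,dy),\qquad0\le V\le U_n,
\end{equation}
and $\E_{\bt}V=\E_{\bt}\,m(\theta_{[n]})$ holds in $[0,\infty]$ for every $\bt\in\Theta^{\mathbb N}$.
\end{theo}
\begin{proof}
Let $\tau>0$. Then $\mu$ has a positive continuous density on $\R$, so Model A holds. Differentiating \eqref{LK} in $t$ gives
\[
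m(\theta+it)=m(\theta)+i\tau^2t+\int y(e^{ity}-1)\,\Pi_\theta(dy).
\]
Since $|y(e^{ity}-1)/t|\le\min(y^2,2|y/t|)$, dominated convergence gives $m(\theta+it)/t\to i\tau^2\ne0$. By Corollary \ref{neg}(ii), $m(\theta_{[n]})$ is not estimable.

Let $\tau=0$, and put $v(a,x)=x\one(x>a)-\Delta(a,x)$. By Lemma \ref{cov}, $v$ solves \eqref{uv} with $g=m$ for every $a$, and \eqref{V} becomes \eqref{VD}. We check the condition of Lemma \ref{suff} in two cases.

Suppose first that $\int_{|y|\le1}|y|\,\Pi(dy)=\infty$. Then $\mu$ has no atoms, so $\E_{\bt}|U_n|<\infty$ for $\bt\in\mathcal S$ by Lemma \ref{record} and the Cauchy--Schwarz inequality. Since $\Delta\ge0$,
\begin{align*}
\E_\theta|v(a,X)|&\le\E_\theta[|X|\one(X>a)]+\Cov_\theta(X,\one(X>a))\\
&\le\E_\theta[(2|X|+|m(\theta)|)\one(X>a)].
\end{align*}
We may therefore take $b(a,x)=2|x|+\sup_j|m(\theta_j)|$.

Suppose next that $\int_{|y|\le1}|y|\,\Pi(dy)<\infty$. By \eqref{drift}, $m=\hat\rho$, where $\rho$ has mass $d$ at zero and equals $y\,\Pi(dy)$ elsewhere. Let $\mu_a$ be the restriction of $\mu$ to $(a,\infty)$. By \eqref{uv}, the signed measures $v(a,\cdot)\mu$ and $\rho*\mu_a$ have the same transform on $\Theta$, so they are equal. Hence $\E_\theta|v(a,X)|\le\|\rho\|_\theta\bar F_\theta(a)$, and we may take $b$ constant.

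Finally, let $\mu$ be concentrated on $[0,\infty)$. Then $\rho\ge0$, so $v(a,\cdot)\ge0$ almost everywhere for each $a$, and the last part of Lemma \ref{suff} applies. As $\Pi$ is concentrated on $(0,\infty)$, we have $\Delta(a,x)=0$ for $\mu$-almost every $x\le a$. This gives \eqref{Vpos}.
\end{proof}

\section{Illustrative examples}

Write $a=U_{n-1}$ and $x=U_n$, and let $\Phi$ be the standard normal distribution function. Table \ref{tab} evaluates \eqref{Vpos} for four families. The first row is $p$ times \eqref{AN}, so Theorems 1 and 2 of Amini and Nematollahi (2015) are recovered for all parameter sequences. The second row follows from the substitution $s^2=\lambda\{1/(x-y)-1/x\}$.

\begin{table}[ht]
\centering\small
\caption{UMVU estimators of the selected mean.}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\hline
Family & $h(x)$ & $\Pi$ & Estimator\\
\hline
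Gamma & $x^{p-1}$ & $p\,y^{-1}dy$ & $x\{1-(a/x)^p\}$\\
Inv.\ Gaussian & $x^{-3/2}e^{-\lambda/(2x)}$ & $\sqrt{\lambda/(2\pi y^3)}\,dy$ & $x\{2\Phi(\sqrt{\lambda/a-\lambda/x})-1\}$\\
Poisson & $1/x!$ & unit mass at $1$ & $x\,\one(x\ge a+2)$\\
Neg.\ binomial & $\binom{x+k-1}{x}$ & mass $k/y$ at $y\ge1$ & $x-k\binom{a+k}{a}\big/\binom{x+k-1}{x}$\\
\hline
\end{tabular}
\end{table}

For the hyperbolic secant family, $m(\theta)=\tan\theta$, $\tau=0$ and $\Pi(dy)=dy/\{2y\sinh(\pi y/2)\}$ on the whole line. The selected mean is estimable, and the observations between the last two records enter \eqref{VD}.

For $N(\theta,1)$ populations the selected mean is not estimable. However, for $s>0$ the function $e^{s\theta}$ has the form \eqref{rep} with $c=1$, $A=0$ and $B=\one_{(0,s)}$. By Theorem \ref{main}, the UMVU estimator of $e^{s\theta_{[n]}}$ is
\[
e^{sU_n-s^2/2}\,\one(U_n-U_{n-1}>s).
\]
In particular, the selected lognormal mean is estimable when the variance on the log scale is known.

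For Poisson populations with means $\lambda_j=e^{\theta_j}$ and a positive integer $k$, Theorem \ref{lattice} shows that $\lambda_{[n]}^{-k}$ is estimable exactly when $k\le n-1$. Without selection, no negative power of a Poisson mean has an unbiased estimator.

\begin{remark}\label{prh}
Consider the proportional reversed hazard model, in which $Y_j$ has distribution function $G^{1/\sigma_j}$ with $G$ known and continuous. Then $X_j=\log G(Y_j)$ follows Model D with $h=\one_{(-\infty,0)}$, $\theta_j=1/\sigma_j$, mean $-\sigma_j$ and $\Pi(dy)=dy/|y|$ on $y<0$. Here $\Delta(a,x)=-a\,\one(x\le a)$. In terms of the upper records of the $X_j$, the UMVU estimator of $\sigma_{[n]}$ is therefore
\[
-U_n-(T_n-T_{n-1}-1)\,U_{n-1}.
\]
This corrects Remark 1 in the arXiv version of Amini and Nematollahi (2015), which proposes $U_n-U_{n-1}$. That statistic is strictly less than $-U_1$, so it is biased when all $\sigma_j$ are equal. By Lemma \ref{unique}, no function of the record values alone is unbiased in this model.
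\end{remark}

\section{Concluding remarks}

We have characterized the functions of a dynamically selected parameter that have an unbiased estimator in regular continuous families, in gamma families and in the integer-valued families of Model C. For the selected mean, the characterization covers every infinitely divisible family. Two questions remain open. In a non-regular continuous family outside Model B, such as that of Remark \ref{prh}, condition \eqref{rep} is still necessary, but we have not found the analogue of \eqref{besov} for a general $g$. We have also not determined which of the estimators have finite variance.

\end{document}
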